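# How Many Bits Does a Regret Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heads-up limit Texas hold'em was solved by truncating the regrets of CFR$^+$ to fixed point numbers and compressing them. We ask how far this can be pushed without losing the regret guarantee, and find that the answer depends on whether the rounding is random. Consider a player with $N$ information sets, $n$ actions at each, and a small constant target for average regret. We prove that every deterministic learner needs essentially $(n-1)\log_2 N$ bits per information set in the worst case, whatever number format or compression it uses. Uncompressed truncated counters match this bound, including its leading constant. In contrast, one random number per iteration, shared by the whole game, lets a variant of CFR$^+$ use a number of bits per regret that does not depend on $N$. This holds even against an opponent who can read the regret table.

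## Introduction

Storage is a main limit on the size of the games that Counterfactual Regret Minimization (CFR) [Zinkevich *et al.*, 2007] can solve. The computation that solved heads-up limit Texas hold'em [Bowling *et al.*, 2015] would have needed 262 TiB with ordinary 4-byte values. Tammelin *et al.* [2015] reduced this to 10.9 TiB. Their implementation of CFR$^+$ computes in floating point, then scales each value, truncates it to an integer, and compresses the table using similarities between information sets.

Their soundness proof assumes exact regrets. The scaling factor was tuned on smaller games, and their experiments show convergence failing when it is too low. This suggests a question. At a fixed accuracy, must a larger game use more bits *per regret*, or can better rounding and compression prevent it?

There is a reason to expect growth. An opponent can spread their play over $N$ information sets, making each update about $1/N$, or concentrate on one and make its update about $1$. A truncated counter needs $\log N$ bits to register both. But this argument covers only one format. A learner could move precision to where it is needed, carry rounding errors forward, or apply a lossy code to the entire table.

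We prove that no deterministic method of this kind saves even a fixed fraction of those bits, once the target accuracy is a small enough constant. We also show that adding a random number before truncating, and clearing counters when they overflow, removes the dependence on $N$ altogether. The lower bound is our main result.

The upper bounds build on familiar ideas. Randomized counters go back to Morris [1978], and Golovin *et al.* [2013] prove regret bounds for gradient descent with randomly rounded coefficients. Monte Carlo CFR [Lanctot *et al.*, 2009] uses unbiased updates, and Pure CFR [Gibson, 2014] makes them integers, although its counters grow with the length of the run. D'Orazio *et al.* [2019] bound the effect of approximate regrets, and Li and Huang [2026] study floating point error in the average strategy.

Lower bounds on memory are known for finite-state prediction [Meron and Feder, 2004] and for prediction with experts [Srinivas *et al.*, 2022; Peng and Rubinstein, 2023], where the issue is whether less than one counter per expert can suffice. The closest work concerns deterministic approximate counting. Ajtai *et al.* [2022] show that one counter needs logarithmically many bits, and Wang [2025] treats many counters that must all be accurate. A regret minimizer never has to report a count, and it is judged by a sum over information sets, so those results do not apply. We know of no earlier lower bound that is superlinear in the size of the game at constant average regret.

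## Background

We consider two-player extensive-form games with perfect recall, in which each player's payoffs lie in an interval of length 1. Fix a player $p$ with $N$ information sets, at most $n\ge2$ actions at each, and at most $d$ moves in any play. For a profile $\sigma$, let $\pi_p^\sigma(h)$ be the product of $p$'s action probabilities on the way to state $h$. Let $\pi^\sigma_{-p}(h)$ be the product for the opponent and chance. Logarithms are base 2, and unmarked norms are Euclidean.

### Counterfactual Regret Minimization

After profiles $\sigma^1,\dots,\sigma^T$, the regret of $p$ is
$$R^T=\max_{\sigma^*}\sum_{t=1}^T\big(u_p(\sigma^*,\sigma^t_{-p})-u_p(\sigma^t)\big).$$
The counterfactual value $v^t(I,a)$ sums, over $h\in I$, the product of $\pi^{\sigma^t}_{-p}(h)$ and the expected payoff after taking $a$ at $h$. Define
$$r^t(I,a)=v^t(I,a)-\sum_{a'}\sigma^t(I,a')v^t(I,a'),\qquad \rho^t(I)=\sum_{h\in I}\pi^{\sigma^t}_{-p}(h).$$
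Then $|r^t(I,a)|\le\rho^t(I)\le1$. CFR$^+$ stores $Q^t(I,a)=(Q^{t-1}(I,a)+r^t(I,a))^+$, starting from zero. At iteration $t$ it plays in proportion to $Q^{t-1}(I,\cdot)$, or uniformly if that vector is zero.

### Learners with Bounded Storage

A *learner with $S$ bits* keeps a state in $\{0,1\}^S$ between iterations. Its strategy is a function of the state and the iteration number. The opponent sees the state and chooses a strategy. The learner then computes its next state from the old state, the iteration number, and the opponent's entire strategy. A *randomized* learner may also use a fresh random number in this last step.

These functions can be any Borel functions, and can depend on the game and on $T$. Computation and scratch space within an iteration are free. The model therefore includes every number format and every compression scheme, and the learner need not resemble CFR.

### Announced Pennies

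Our lower bounds use one game, with $d=1$. The opponent chooses a table $i\le N$, an action $a\le n-1$, and a sign, and reveals only the table. The player then picks one of $n$ actions. The payoff is $\frac12\pm\frac12$ for action $a$, $\frac12\mp\frac12$ for action $n$, and $\frac12$ otherwise. For $n=2$ this is matching pennies at a table of the opponent's choice.

Let $m=(n-1)N$. Represent the player's strategy by $x\in\mathbb R^m$, where $x(i,a)=\sigma(i,a)-\sigma(i,n)$. Represent the opponent's by $g(i,a)=\Pr(i,a,+)-\Pr(i,a,-)$. The expected payoff is
$$\tfrac12+\tfrac12\langle g,x\rangle .$$
The opponent can realize every $g$ with $\|g\|_1\le1$. The player can realize every $x$ with $\|x\|_\infty\le1/(2n)$, by setting $\sigma(i,n)=(1-\sum_a x(i,a))/n$.

## The Cost of Storing a Regret

We first describe what a randomized learner can achieve, and then show that a deterministic learner cannot match it. Proofs are collected at the end of the paper.

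### The Dithered CFR$^+$ Algorithm

Dithered CFR$^+$ has one integer parameter $M\ge2$. At iteration $t$, after the strategies are fixed, it draws a single number $\omega^t$ uniformly from $[0,1)$. Every regret in the game is updated with that number:
$$Q^t(I,a)=\big(Q^{t-1}(I,a)+\lfloor r^t(I,a)+\omega^t\rfloor\big)^+ .$$
If some entry at $I$ reaches $M$, all entries at $I$ are cleared to zero. Each stored regret therefore takes $\lceil\log M\rceil$ bits.

**Theorem 1** *Against any opponent, dithered CFR$^+$ satisfies*
$$\mathbb E[R^T]/T\le \frac{nd}{M}+\frac{4nN}{\sqrt T}.$$

The second term vanishes with $T$, and the first does not involve $N$. So $\log(nd/\epsilon)+O(1)$ bits per regret suffice to reach average regret $\epsilon$. The reason is that dithering an update of size $|r|$ adds variance at most $|r|$. The lasting cost of rounding at an information set is then proportional to how often it is reached, and one play reaches at most $d$ of them.

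To solve a game we must also store the average strategy. Randomized floating point counters do this at a similar cost.

**Theorem 2** *Consider a zero-sum game with at most $N$ information sets per player, $n$ actions at each, and $D$ non-chance moves in any play. For $0<\epsilon<1$, self-play of dithered CFR$^+$ with simultaneous updates yields a profile with expected exploitability at most $\epsilon$ in $O((nN/\epsilon)^2)$ iterations. The regrets and average strategy together can be stored in $O(\log(nD/\epsilon))$ bits per action.*

### Deterministic Storage

**Theorem 3** *For every $n\ge2$ and $0<\eta<1$ there are $\epsilon>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $T\ge N$, any deterministic learner for announced pennies with at most*
$$(1-\eta)(n-1)N\log N$$
*bits has $R^T\ge\epsilon T$ against some sequence of opponent strategies.*

Since $T$ can be arbitrarily large, more iterations do not compensate for the missing bits. The leading constant cannot be improved.

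**Theorem 4** *For every game and $0<\epsilon<1$, there is a deterministic learner with $R^T\le\epsilon T$ for all sufficiently large $T$. It stores at most $n-1$ truncated fixed point counters per information set, each of $\log N+O(\log(nd/\epsilon))$ bits.*

The proof of Theorem 3 has three parts. First, the opponent plays a sum of random drifts, one for each of many time scales shorter than $N$. A learner with too few bits must lose part of the running total at a typical scale.

Second, the opponent rearranges what is lost. A deterministic learner cannot distinguish two stretches of play that connect the same pair of states, so the opponent can substitute one for the other. We choose the substitutions so that all losses at one scale favour the same direction. Each scale gets its own independent direction, which keeps the scales from interfering with each other.

Third, the opponent spends half of their probability attacking the most lopsided table. This stops the learner from profiting from the drift while it is still remembered.

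The argument does not apply to dithered CFR$^+$, because the substitutions would also have to alter the learner's random numbers.

### Dependence on Accuracy

For fixed $n$ and $d$, the $O(\log(1/\epsilon))$ bits of Theorem 1 are also optimal up to a constant factor.

**Theorem 5** *Any learner for announced pennies, randomized or not, that guarantees $\mathbb E[R^T]\le\epsilon T$ uses at least $(n-1)N\log\frac1{8n\epsilon}$ bits.*

## Conclusion

With the number of actions, the depth, and a small accuracy target fixed, deterministic regret minimization takes $\Theta(N\log N)$ bits in the worst case, and randomized regret minimization takes $\Theta(N)$. Compression cannot improve the leading term of plain truncated counters, while one shared random number per iteration removes the logarithm.

The lower bounds concern regret against arbitrary opponents, which is the guarantee used to prove CFR sound. They do not rule out good compression during self-play in a particular game, as was achieved in poker. The opponent in Theorem 3 is not computationally efficient, so the theorem is no objection to pseudorandom dithering in practice. Our results are asymptotic, and we have not tested the algorithm experimentally.

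## Proofs

The first lemma is a weighted form of the decomposition of Zinkevich *et al.* [2007].

**Lemma 1** *Suppose $\sum_t r^t(I,a)\le c\sum_t\rho^t(I)+e(I)$ for all $I$ and $a$, where $c\ge0$ and $e(I)\ge0$. Then $R^T\le cdT+\sum_Ie(I)$.*

**Proof** Let $\sigma^*$ be a pure strategy, and let $\mathcal I^*$ contain the information sets with $\pi_p^{\sigma^*}(I)=1$. The value $v^t(I,\sigma^*(I))$ has two parts. One comes from terminal states reached without another move by $p$. The other is the sum of $\sum_a\sigma^t(I',a)v^t(I',a)$ over the next information sets $I'$ of $p$. Summing over $\mathcal I^*$ therefore telescopes to
$$\sum_{I\in\mathcal I^*}r^t(I,\sigma^*(I))=u_p(\sigma^*,\sigma^t_{-p})-u_p(\sigma^t).$$
Also, $\sum_{I\in\mathcal I^*}\rho^t(I)$ is the expected number of moves by $p$ under $(\sigma^*,\sigma^t_{-p})$, which is at most $d$. Sum over $t$ and apply the hypothesis. □

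**Proof of Theorem 1** Fix $I$ and omit it from the notation. Let $\hat r^t(a)=\lfloor r^t(a)+\omega^t\rfloor\in\{-1,0,1\}$. Given everything that precedes $\omega^t$, this has mean $r^t(a)$ and second moment $|r^t(a)|$.

Suppose $I$ is cleared $k$ times. A clearing lowers each entry by at most $M$, so
$$\sum_t\hat r^t(a)\le Mk+Q^T(a).$$
Let $w^t=2\langle Q^{t-1},\hat r^t\rangle+\|\hat r^t\|^2$. An update raises $\|Q\|^2$ by at most $w^t$, and a clearing lowers it by at least $M^2$. Hence
$$M^2k+\|Q^T\|^2\le\sum_tw^t .$$
The choice of $\sigma^t$ gives $\langle Q^{t-1},r^t\rangle=0$, so $w^t$ has conditional mean $\|r^t\|_1\le n\rho^t$. In particular, $\mathbb E\|Q^T\|\le\sqrt{nT}$.

The sum $\Delta=\sum_t(w^t-\|r^t\|_1)$ is a martingale and $|w^t|\le2nM$, so $\mathbb E|\Delta|\le2nM\sqrt T$. Similarly, $\Delta'=\sum_t(r^t-\hat r^t)$ has $\mathbb E\|\Delta'\|\le\sqrt{nT}$. Combining the two displays gives
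$$\sum_tr^t(a)\le\frac nM\sum_t\rho^t+\frac{|\Delta|}M+\|Q^T\|+\|\Delta'\| .$$
The last three terms have total expectation at most $4n\sqrt T$. Lemma 1 completes the proof. □

**Proof of Theorem 2** Take $M=\lceil4nD/\epsilon\rceil$ and $T=\lceil(16nN/\epsilon)^2\rceil$. The exploitability of the exact average profile $\bar\sigma$ is the mean of the two players' average regrets. By Theorem 1 its expectation is at most $\epsilon/2$.

The strategy $\bar\sigma_p(I,\cdot)$ is proportional to
$$X(I,a)=\frac1T\sum_t\pi_p^{\sigma^t}(I)\sigma^t(I,a)\le1,$$
and $\sum_aX(I,a)=\pi_p^{\bar\sigma}(I)$. Set
$$\theta=\frac1{2n^D},\qquad\delta=\frac{\epsilon}{4(D+1)},\qquad\beta=\frac{3\delta^2}{16\ln(16n^D/\epsilon)}.$$
Keep an estimate $\hat X(I,a)$ on the grid $\theta((1+\beta)^k-1)$, $k=0,1,\dots$, saturating at the first point above 3. After adding each term of $X$, round at random to a neighbouring grid point so as to preserve the mean. The grid has $O(\beta^{-1}D\log n)$ points, which gives the stated storage.

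Fix one counter and put $L=X+\theta$. We may condition on the regret computation by using a second random number per iteration for these roundings, so that the terms of $X$ are fixed. Until the error first exceeds $\delta L$, no saturation occurs and the relevant grid spacing is at most $c=2\beta L$. Adding a term $s$ to a grid point and rounding has variance at most $sc$.

The stopped error is therefore a martingale with increments at most $c$ and total conditional variance at most $cL$. By the inequality of Freedman [1975], it exceeds $\delta L$ in absolute value with probability at most
$$2\exp\Big(-\frac{\delta^2L^2}{2cL+2c\delta L/3}\Big)\le2\exp\Big(-\frac{3\delta^2}{16\beta}\Big)=\frac{\epsilon}{8n^D}.$$

Output $\hat\sigma_p(I,\cdot)\propto\hat X(I,\cdot)$, or the uniform distribution if that vector is zero. By the triangle inequality, $\pi_p^{\bar\sigma}(I)$ times the total variation distance between $\hat\sigma_p$ and $\bar\sigma_p$ at $I$ is at most $\sum_a|\hat X(I,a)-X(I,a)|$.

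Now fix the outcome of every chance move. The remaining tree contains at most $2n^D$ player actions. With probability at least $1-\epsilon/4$, all of $p$'s counters in this tree have error at most $\delta(X+\theta)$. In that case, against any opponent, plays of $\hat\sigma_p$ and $\bar\sigma_p$ can be coupled to differ with probability at most $\delta(D+2n^D\theta)=\epsilon/4$.

Averaging over the chance outcomes, the largest change in payoff over all opponents has expectation at most $\epsilon/2$. This holds for both players, which proves the theorem. □

The next lemma follows the coordinatewise transport argument of Talagrand [1996]. We write $\mathsf H$ for differential entropy in bits.

**Lemma 2** *Let $W\in\mathbb R^m$ have finite second moment and a conditional density given $V$, with $\mathsf H(W\mid V)$ finite. There is a standard Gaussian vector $\Gamma$, determined by $(W,V)$ and independent of $V$, with*
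$$\mathbb E\langle\Gamma,W\rangle\ge\frac{m\,2^{\mathsf H(W\mid V)/m}}{\sqrt{2\pi e}}.$$

**Proof** First let $m=1$ and omit $V$. Let $W$ have distribution function $F$ and density $f$, and let $\Phi$ and $\phi$ be those of the standard Gaussian. Put $\Gamma=\Phi^{-1}(F(W))$. Then $W=q(\Gamma)$ for an increasing function $q$ with $f(q(\gamma))q'(\gamma)=\phi(\gamma)$ almost everywhere. Thus $\mathsf H(W)=\log\sqrt{2\pi e}+\mathbb E\log q'(\Gamma)$. Integration by parts and Jensen's inequality give
$$\mathbb E[\Gamma W]=\int\phi\,dq\ge\mathbb E\,q'(\Gamma)\ge2^{\mathsf H(W)}/\sqrt{2\pi e}.$$
In general, apply this to $W_i$ conditionally on $(V,W_1,\dots,W_{i-1})$. Each $\Gamma_i$ is standard Gaussian given these variables, so $\Gamma$ is standard Gaussian and independent of $V$. The bound follows from the chain rule for entropy and the convexity of $2^x$. □

The following lemma is the core of the lower bound. It says that a deterministic machine with too little memory can be fed a steady drift that its state does not reflect. The second step of the proof adapts the way Braverman *et al.* [2020] add up information about past inputs.

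**Lemma 3** *Let $b>4$ be an integer, let $0<\alpha<1$ with $\alpha b$ an integer, let $K\ge2$ be even, and let $T$ be a multiple of $b^K$. Suppose a deterministic machine reads one vector in $\mathbb R^m$ per round and has at most $2^{S}$ states in each round, where*
$$S\le(1-\alpha)Km\log(b/4).$$
*Then there are jointly distributed vectors $Y,z_1,\dots,z_T$ such that:*

1. *each vector, taken alone, has independent centred Gaussian coordinates of variance at most $K$;*
2. *when the machine reads $z_1,\dots,z_T$, the list of its states after rounds $b^K,2b^K,\dots,T$ is independent of $Y$;*
3. *$\sum_t\mathbb E\langle Y,z_t\rangle\ge\alpha KmT/(2b)$.*

**Proof** *Step 1: a reference input.* Cut the rounds into blocks of length $b^K$. Cut each block into $b$ equal children, and continue down to single rounds. A block of length $b^j$ has height $j$.

Give each block $B$ of positive height an independent standard Gaussian vector $\xi_B$. Call its first $\alpha|B|$ rounds *early* in $B$, and the rest *late*. Each child of $B$ is wholly early or wholly late. Let $z_t$ be the sum of $\xi_B$ over the blocks in which $t$ is early. Until Step 4, all expectations refer to this reference law.

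The total input $G_B=\sum_{t\in B}z_t$ equals
$$\sum_{C\subseteq B}\alpha|C|\,\xi_C$$
plus a linear function of the vectors of blocks strictly containing $B$. For $B$ of height $j$ we will need two variance bounds. The terms inside any one child of $B$ have variance $\alpha^2b^{j-1}\sum_{i=1}^{j-1}b^i$ per coordinate. The terms of height at most $j-2$ have variance $\alpha^2b^j\sum_{i=1}^{j-2}b^i$ per coordinate. Both are at most
$$2\alpha^2b^{2j-2}.\tag{1}$$

The *boundary* $\partial B$ consists of the states just before and just after $B$, together with the vectors of all blocks strictly containing $B$. Let $\mu_B=\mathbb E[G_B\mid\partial B]$, viewed as a function of $\partial B$.

Fix a height and condition on all vectors of greater height. Prescribing the states between the blocks of this height then constrains the interior of each block separately. So, given all boundaries at this height, the interiors are independent and the law of each depends only on its own boundary. In particular,
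$$\mathbb E[G_B\mid\text{all boundaries at the height of }B]=\mu_B.\tag{2}$$

*Step 2: what the machine forgets.* Fix a round $t$, contained in blocks $B_K\supset\dots\supset B_0=\{t\}$. Define the following lists of vectors.

- $Z_{K+1}$ contains the vectors of blocks that end before $B_K$ begins.
- For $1\le j\le K$, $Z_j$ contains $\xi_{B_j}$ and the vectors of blocks inside $B_j$ that end before $B_{j-1}$ begins.
- $E$ contains those $\xi_{B_j}$ for which $t$ is early in $B_j$.
- $F$ contains the vectors of blocks that begin after $t$.

The lists $Z_1,\dots,Z_{K+1},F$ are independent. The state $s_t$ before round $t$ is a function of the $Z_j$.

Suppose $t$ is late in $B_j$. Let $W$ be the sum of $\alpha|C|\xi_C$ over the vectors in $Z_j$. Put $V=(s_t,Z_{>j},E)$ and
$$J(B_j,t)=\mathsf H(W)-\mathsf H(W\mid V).$$
Because $t$ is late, $Z_j$ is independent of $(Z_{>j},E)$. So $J(B_j,t)$ is at most the mutual information between $s_t$ and $Z_j$ given $(Z_{>j},E)$. By the chain rule, these informations sum over $j$ to at most the entropy of $s_t$, which is at most $S$.

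Let $J_B$ be the minimum of $J(B,t)$ over the $(1-\alpha)|B|$ late rounds of $B$. Summing over all rounds gives
$$\sum_B|B|\,J_B\le\frac{TS}{1-\alpha}\le TKm\log(b/4).$$
Let $\mathcal J$ be the odd or the even heights in $\{1,\dots,K\}$, whichever contribute less to the left side. The blocks with height in $\mathcal J$ have total length $KT/2$. Jensen's inequality gives
$$\sum_{B:\ \mathrm{height}(B)\in\mathcal J}|B|\,2^{-J_B/m}\ge\frac{KT}2\cdot\frac4b.\tag{3}$$

*Step 3: a direction hidden from the boundary.* Let $B$ have height $j\in\mathcal J$. Choose a late round $t$ attaining $J_B$, and let $\Gamma_B$ be the vector that Lemma 2 gives for its $W$ and $V$. The vector $W$ is Gaussian with independent coordinates of variance at least $\alpha^2|B|^2$. Therefore
$$\mathbb E\langle\Gamma_B,W\rangle\ge\alpha m|B|\,2^{-J_B/m}.$$

The vector $\Gamma_B$ is independent of $V$, and both are functions of the $Z_i$. So $\Gamma_B$ is independent of $(V,F)$. This pair determines $\partial B$. Indeed, $Z_{>j}$ determines the state before $B$ and the vectors of the containing blocks. The inputs from round $t$ onward involve only $E$ and $F$, which together with $s_t$ determine the state after $B$. Hence $\Gamma_B$ is independent of $\partial B$.

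Now $G_B$ is the sum of $W$, the terms inside the child containing $t$, and a function of $(V,F)$. The last part is uncorrelated with $\Gamma_B$. By (1) and Cauchy–Schwarz, the middle part changes $\mathbb E\langle\Gamma_B,G_B\rangle$ by at most $\sqrt2\,\alpha m|B|/b$.

Call the blocks of height $\max(j-2,0)$ inside $B$ its *pieces*. By (2), the sum of $\mu_C$ over the pieces is the conditional mean of $G_B$ given all boundaries at their height. Those boundaries determine all of $G_B$ except the terms of height at most $j-2$. So (1) bounds the mean squared error per coordinate, and replacing $G_B$ by this conditional mean costs at most another $\sqrt2\,\alpha m|B|/b$. We obtain
$$\mathbb E\Big\langle\Gamma_B,\sum_{\text{pieces }C}\mu_C\Big\rangle\ge\alpha m|B|\Big(2^{-J_B/m}-\frac3b\Big).\tag{4}$$

*Step 4: aligning the hidden directions.* We construct a new law, with expectation $\mathbb E'$. First draw the boundaries of all blocks of height $\max\mathcal J$ from their joint reference law. Then go through $j\in\mathcal J$ in decreasing order. Draw one fresh standard Gaussian vector $y_j$. For every block $B$ of height $j$, draw the boundaries of its pieces from their reference law conditional on $\partial B$ and on $\Gamma_B=y_j$. At the end, the boundary of round $t$ specifies $z_t$. Let $Y=\sum_{j\in\mathcal J}y_j$.

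Each boundary, taken alone, still has its reference law. To see this, suppose it holds for $B$. The vector $y_j$ is independent of $\partial B$, just as $\Gamma_B$ is in the reference law. So $\partial B$, $y_j$ and the boundaries of the pieces have the same joint law as $\partial B$, $\Gamma_B$ and those boundaries have in the reference law. The claim follows by downward induction.

This proves property 1. It also shows that, almost surely, the pieces of a block agree with each other and with the block on their shared states, and each single round makes a legal transition. The drawn states are therefore the actual states of the machine on $z_1,\dots,z_T$. The states in property 2 were drawn before any $y_j$, so that property holds too.

Let $B$ have height in $\mathcal J\cup\{0\}$. We claim that, given everything drawn up to and including the boundaries at its height, $G_B$ has mean $\mu_B$ under the new law. This is immediate at height 0. At height $j$, the vector $y_j$ is still undrawn, and averaging over it gives the pieces' boundaries their reference law conditional on $\partial B$. By upward induction the mean of $G_B$ is then $\mathbb E[\sum_C\mu_C\mid\partial B]$, which is $\mu_B$ by (2).

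Applying this claim to the pieces of $B$ shows that $\mathbb E'\langle y_j,G_B\rangle$ equals the left side of (4). The blocks of each height partition the rounds, so (3) and (4) give
$$\sum_t\mathbb E'\langle Y,z_t\rangle\ge\alpha m\,\frac{KT}2\Big(\frac4b-\frac3b\Big).$$
This is property 3. □

**Proof of Theorem 3** Choose $\alpha$ and $b$ as in Lemma 3 with $(1-\alpha)\log(b/4)>(1-\eta)\log b$, and let $\lambda=16b/\alpha$. Recall that $m=(n-1)N$. Let $K$ be the largest even integer with $b^K\le N/\log(2m)$. Since $K\log b=(1-o(1))\log N$, for large $N$ we have $K\ge2$ and
$$(1-\eta)m\log N+m\le(1-\alpha)Km\log(b/4).\tag{5}$$
Let $T'\ge T/2$ be the largest multiple of $b^K$ that is at most $T$. After round $T'$ the opponent plays $g=0$.

We build a machine from the learner. On input $z_t$, put $\bar z_t=z_t$ if $\|z_t\|\le\lambda\sqrt{Km}$, and $\bar z_t=0$ otherwise. Let $x_t$ be the learner's strategy. Let $e_t$ be the first signed coordinate vector with $\langle e_t,x_t\rangle=\|x_t\|_\infty$. The machine updates the learner against
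$$g_t=\frac{\bar z_t}{2\lambda m\sqrt K}-\frac{e_t}2 .$$
The first term has $\ell_1$ norm at most $1/2$. So $g_t$ is a legal strategy, and $\langle g_t,x_t\rangle\le0$.

The machine also records the vectors $e_t$ used in the current block of length $b^K$, erasing the record during the first round of the next block. This takes at most $b^K\log(2m)\le m$ further bits. By (5), Lemma 3 applies with horizon $T'$.

Obtain $\bar Y$ from $Y$ by zeroing the coordinates that exceed $\lambda\sqrt K$ in absolute value. Then $x^*=\bar Y/(2n\lambda\sqrt K)$ is a legal strategy with mean zero. The sum $\sum_te_t$ is determined by the states in property 2, so it is independent of $Y$. Hence $\mathbb E\langle x^*,\sum_te_t\rangle=0$.

Gaussian fourth moments bound both $\mathbb E\|Y-\bar Y\|^2$ and $\mathbb E\|z_t-\bar z_t\|^2$ by $3Km/\lambda^2$. Also, $\mathbb E\|Y\|^2$ and $\mathbb E\|z_t\|^2$ are at most $Km$. Property 3 and Cauchy–Schwarz give
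$$\sum_t\mathbb E\langle\bar Y,\bar z_t\rangle\ge KmT'\Big(\frac\alpha{2b}-\frac{2\sqrt3}\lambda\Big)\ge\frac{\alpha KmT'}{4b}.$$
Therefore
$$\mathbb E[R^T]\ge\frac12\sum_t\mathbb E\langle g_t,x^*-x_t\rangle\ge\frac{\alpha T'}{32nb\lambda^2}\ge\frac{\alpha T}{64nb\lambda^2}.$$
Some realization of $g_1,\dots,g_T$ achieves this bound. Its coefficient depends only on $n$ and $\eta$. □

**Proof of Theorem 4** Replace each decision of $p$ by a chain of at most $n-1$ binary decisions, leaving the opponent's information unchanged. This equivalent game has at most $nN$ information sets for $p$, and at most $nd$ moves by $p$ per play. Let $M=\lceil2nd/\epsilon\rceil$ and $\delta=1/\lceil2nN/\epsilon\rceil$.

At each binary decision store a multiple $q$ of $\delta$ in $[0,M]$, and play the first action with probability $q/M$. Let $\gamma^t$ be the first action's counterfactual value minus the second's. Truncate it toward zero to a multiple $\hat\gamma^t$ of $\delta$, add this to $q$, and clip to $[0,M]$.

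This is projected gradient ascent [Zinkevich, 2003]. For $q^*\in\{0,M\}$,
$$(q^{t+1}-q^*)^2\le(q^t-q^*)^2-2\hat\gamma^t(q^*-q^t)+\rho^t .$$
Summing over $t$, the regret of the corresponding action satisfies
$$\sum_t\gamma^t\,\frac{q^*-q^t}M\le\frac M2+\frac1{2M}\sum_t\rho^t+\delta T.$$
Lemma 1 gives $R^T\le nNM/2+3\epsilon T/4$, which is at most $\epsilon T$ once $T\ge2nNM/\epsilon$. Each counter takes $M/\delta+1=O(n^2dN/\epsilon^2)$ values. □

**Proof of Theorem 5** At iteration $t$, a learner with $S$ bits plays from a fixed set $\mathcal X_t$ of at most $2^S$ vectors. Draw $x^*$ uniformly from $[-\frac1{2n},\frac1{2n}]^m$, and put $s_0=2^{-S/m}/(2n)$.

By comparing volumes, the $\ell_\infty$ distance from $x^*$ to $\mathcal X_t$ is at most $s$ with probability at most $(s/s_0)^m$. Its expectation is therefore at least $s_0/2$. Fix an $x^*$ whose distances sum over $t$ to at least $Ts_0/2$.

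The opponent plays a signed coordinate vector $g_t$ with $\langle g_t,x^*-x_t\rangle=\|x^*-x_t\|_\infty$. Then $R^T\ge Ts_0/4=T2^{-S/m}/(8n)$ on every run. Rearranging gives the theorem. □
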